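\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ep}{\epsilon}
\newcommand{\regret}{\mathrm{regret}}
\newcommand{\ind}[1]{\mathbf{1}\left[#1\right]}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Note on the Asymptotic Optimality of\\ the Gittins Index Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks[4]

\begin{abstract}
We study the frequentist regret of the Gittins index policy in the stochastic $K$-armed bandit problem. Gutin and Farias proposed to use the index with discount factor $1-1/t$ at round $t$. They proved asymptotic optimality for a one-step approximation of the index with Bernoulli rewards and the uniform prior, and the case of the exact index was left open. We prove that the exact policy attains the Burnetas--Katehakis bound at every instance, both for multi-parameter exponential families with proper priors of full support and for all distributions on $[0,1]$ with Dirichlet process or P\'olya tree priors. For general priors on bounded rewards we show that the discount factor $1-1/t$ can fail, whereas $1-1/(t\log (t+2))$ attains the bound at almost every instance whenever the prior law of the mean has no atom.
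\end{abstract}

\section{Overview}
The stochastic bandit problem has two classical notions of optimality. For the Bayesian problem with a fixed discount factor, it is optimal to pull the arm with the largest Gittins index \cite{gittins}. For the frequentist problem, a policy is asymptotically optimal if its regret matches the lower bound of Lai and Robbins \cite{lai}, extended to general models by Burnetas and Katehakis \cite{burnetas}.

Gutin and Farias \cite{ogi_nips,ogi} proposed to connect the two by using the discount factor $1-1/t$ at round $t$. They introduced a sequence of upper approximations of the index, called optimistic Gittins indices, and proved that the first of them is asymptotically optimal for Bernoulli rewards with the uniform prior. Whether the exact index is asymptotically optimal was left open.

The other results that we know of concern approximations of the index or weaker guarantees. Chang and Lai \cite{changlai} analyzed confidence-bound approximations for one-parameter exponential families, and Russo \cite{russo} related the Gaussian index to a posterior quantile. Kaufmann \cite{kaufmann} proved the asymptotic optimality of a regularized posterior quantile policy for one-parameter families. For the exact finite-horizon index with Gaussian rewards, Lattimore \cite{lattimore} obtained the optimal order of the regret and listed the leading constant and other reward models as open problems. Bayesian agents with a fixed discount factor close to one are also studied in economics \cite{fudenberg,offpath}.

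We answer the question of Gutin and Farias affirmatively, for the exact index and all its optimistic approximations (Theorem~\ref{thm1}). The result covers exponential families of any dimension with non-compact parameter spaces, such as normal distributions with unknown means and variances. In that model KL-UCB in its original form \cite{chk} and Thompson sampling with the Jeffreys prior \cite{ts_gauss} are not asymptotically optimal. The result also covers the nonparametric model of all distributions on $[0,1]$. Optimal policies designed for such models are known \cite{honda_colt,riou,evalues}; our point is that the Gittins index needs no adjustment to the model. We then consider priors with no structural assumption and determine how fast the discount factor must approach one (Theorem~\ref{thm2}).

We use the regret decomposition of Honda and Takemura \cite{honda_colt,honda_imed}, in the form given for index policies by Honda \cite{honda_note}, which charges underestimation of the optimal arm to an expected waiting time. As in \cite{lattimore}, we bound the index from below through an explicit stopping time. Our stopping times bound the waiting time by a ratio of two mixture likelihoods, similar to the inverse posterior probability in the analysis of Thompson sampling \cite{agrawal}. We evaluate this ratio by arguments related to the posterior consistency theorems of Schwartz \cite{schwartz} and Doob \cite{doob}.

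\section{Problem Setting}
Each arm $i\in\{1,\dots,K\}$ has an unknown reward distribution $F_i$ in a known model $\M_i$, and all rewards are independent. We call $(F_1,\dots,F_K)$ an instance. We write $m(F)$ for the mean of $F$ and set $\mu_i=m(F_i)$ and $\mu^*=\max_i\mu_i$. Let $i(t)$ be the arm pulled at round $t$ and $N_i(t)$ be the number of pulls of arm $i$ in rounds $1,\dots,t-1$. The regret is
\[
\regret(T)=\sum_{t=1}^T(\mu^*-\mu_{i(t)}).
\]
A policy is consistent if its expected regret is $o(T^a)$ for every instance and every $a>0$. Every consistent policy satisfies \cite{burnetas}, \cite[Theorem 16.2]{book}
\begin{align}
\liminf_{T\to\infty}\frac{\E[\regret(T)]}{\log T}\ge c^*:=\sum_{i:\mu_i<\mu^*}\frac{\mu^*-\mu_i}{D_i(F_i,\mu^*)},\label{lower}
\end{align}
where $D_i(F,\mu)=\inf\{D(F\|G):G\in\M_i,\ m(G)>\mu\}$, $D(\cdot\|\cdot)$ is the KL divergence and $\inf\emptyset=\infty$.

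A \emph{weight sequence} is a sequence $1=w_1\ge w_2\ge\dots\ge0$ with a finite sum $H(w)$. We write $w[\tau]=\sum_{k\le\tau}w_k$. Given a distribution $\pi$ on a model with $\int|m|\,\rd\pi<\infty$, draw $G\sim\pi$ and then i.i.d.\ rewards $Y_1,Y_2,\dots$ from $G$. The \emph{Gittins index} is
\begin{align}
g_w(\pi)=\sup_{\tau}\frac{\E_\pi[m(G)\,w[\tau]]}{\E_\pi[w[\tau]]},\label{index}
\end{align}
where $\tau\in\{1,2,\dots,\infty\}$ ranges over the stopping times of $(Y_k)$. The numerator equals $\E_\pi[\sum_{k\le\tau}w_kY_k]$ when $\E_\pi|Y_1|<\infty$. The choice $\tau=1$ shows that $g_w(\pi)\ge\E_\pi[m]$.

For $H\ge1$, let $u_H(\pi)$ be the unique zero of the strictly decreasing function
\begin{align}
\lambda\mapsto H\,\E_\pi[(m-\lambda)_+]-\E_\pi[(\lambda-m)_+].\label{expectile}
\end{align}
Since $1\le w[\tau]\le H(w)$, this function with $H=H(w)$ is an upper bound on $\E_\pi[(m-\lambda)w[\tau]]$. Hence $g_w(\pi)\le u_{H(w)}(\pi)$.

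Arm $i$ has a prior $\Pi_i$ on $\M_i$, and $\Pi_{i,n}$ denotes the posterior given its first $n$ rewards. The policy is shown in Algorithm~\ref{alg}, where ties are broken by any measurable rule.

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwInput{Parameter}{Parameter}
\Parameter{priors $\Pi_1,\dots,\Pi_K$ and weight sequences $w^1,w^2,\dots$.}
\For{$t=1,2,\dots$}{
Compute $I_i(t)=g_{w^t}(\Pi_{i,N_i(t)})$ for each arm $i$.\;
Pull an arm $i(t)\in\argmax_i I_i(t)$.
}
\caption{Gittins Index Policy}\label{alg}
\end{algorithm}

We call $H_t=H(w^t)$ the effective horizon at round $t$. Our main interest is in the first of the following schedules, and the other two need no additional argument.
\begin{itemize}
\item[(S1)] $w^t_k=(1-1/t)^{k-1}$ and $H_t=t$. This is the anytime policy of \cite{ogi_nips,ogi}.
\item[(S2)] $w^t_k=\ind{k\le T-t+1}$ and $H_t=T-t+1$. This is the finite-horizon index policy.
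\item[(S3)] $w^t_k=\gamma^{k-1}$ and $H_t=1/(1-\gamma)$. This is the Bayes-optimal policy for the discount factor $\gamma\in(0,1)$.
\end{itemize}

We consider two classes of models and priors. To state the second, for $M\in\{2,4,8,\dots\}$ and $x\in[0,1]$ let $\bar x=\max\{1,\lceil Mx\rceil\}/M$. Let $\bar G$ be the law of $\bar X$ for $X\sim G$. It is a point of the probability simplex on $\{1/M,\dots,1\}$, and
\begin{align}
m(G)\le m(\bar G)\le m(G)+1/M.\label{round}
\end{align}
\begin{itemize}
\item[(E)] The model is a minimal exponential family $\rd P_\theta=\e^{\theta\cdot s(x)-\psi(\theta)}\rd\nu$ whose natural parameter space $\Theta=\{\theta\in\mathbb{R}^d:\psi(\theta)<\infty\}$ is open. The mean $m(\theta)=m(P_\theta)$ is finite and continuous and has no local maximum. The prior is a probability measure that charges every nonempty open subset of $\Theta$ and makes $|m|$ integrable.
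\item[(T)] The model consists of all distributions on $[0,1]$. For every $M$, the prior law $\bar\Pi$ of $\bar G$ has full support in the simplex, and its posterior law given rewards $x_1,\dots,x_n$ is proportional to $\prod_{k\le n}q(\bar x_k)\,\bar\Pi(\rd q)$.
\end{itemize}
In (E) the condition on $m$ is automatic if the reward $x$ is a coordinate of $s(x)$, since $m$ is then a partial derivative of the strictly convex function $\psi$. Thus (E) includes the Bernoulli, multinomial and Poisson families, as well as the normal and gamma families with both parameters unknown. Condition (T) is the tail-free property together with full support \cite[Chapters 3 and 4]{ghosal}. It holds for Dirichlet processes whose base measure has support $[0,1]$ and for dyadic P\'olya trees with positive parameters, with their usual conjugate posteriors.

\section{Result}
Our first result holds at every instance.

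\begin{theorem}\label{thm1}
Assume that all arms satisfy {\rm(E)} or that all arms satisfy {\rm(T)}. For every instance and every $\ep>0$ there is a constant $C<\infty$ such that, under {\rm(S1)} or {\rm(S2)},
\[
\E[\regret(T)]\le(c^*+\ep)\log T+C\qquad\text{for all }T\ge1,
\]
and, under {\rm(S3)},
\[
\E\left[\sum_{t=1}^\infty\gamma^{t-1}(\mu^*-\mu_{i(t)})\right]\le(c^*+\ep)\log\frac1{1-\gamma}+C\qquad\text{for all }\gamma\in(0,1).
\]
\end{theorem}

In particular, the policy with (S1) is consistent, and \eqref{lower} gives $\E[\regret(T)]/\log T\to c^*$.

The second result drops the structural assumptions. We call a Borel prior on the distributions on $[0,1]$ \emph{diffuse} if the law of $m(F)$ under it has no atom. In this result $\M_i$ is the support of $\Pi_i$ in the weak topology, and any version of the posterior may be used. The expected regret is still computed at a fixed instance. The terms ``almost every'' and ``in probability'' refer to $\Pi_1\times\dots\times\Pi_K$.

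\begin{theorem}\label{thm2}
Consider weight sequences that do not depend on $T$, such that $H_t$ is nondecreasing and $\log H_t/\log t\to1$.
\begin{itemize}
\item[\rm(i)] If $\sum_{t\ge1}1/(H_t\log(t+1))<\infty$, then for all diffuse priors and almost every instance
\[
\limsup_{T\to\infty}\frac{\E[\regret(T)]}{\log T}\le c^*.
\]
\item[\rm(ii)] The excess $(\E[\regret(T)]/\log T-c^*)_+$ tends to zero in probability for all $K$ and all diffuse priors if and only if $\sum_{t\le T}1/H_t=o(\log T)$.
\end{itemize}
\end{theorem}

\begin{remark}{\rm
The discount factor $1-1/(t\log(t+2))$ satisfies the condition in (i). The discount factor $1-1/t$ violates the condition in (ii). Therefore Theorem~\ref{thm1} cannot be extended to all priors, even if a null set of instances is excluded.
}\end{remark}

\begin{remark}{\rm
The proofs use only the inequalities
\begin{align}
g_{w^t}(\Pi_{i,N_i(t)})\le I_i(t)\le u_{H_t}(\Pi_{i,N_i(t)}).\label{sandwich}
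\end{align}
The optimistic Gittins index with $k$-step lookahead \cite{ogi} is obtained from \eqref{index} by also revealing $m(G)$ to the stopping rule after $k$ rewards. It satisfies \eqref{sandwich} and equals $u_{H_t}$ for $k=1$. Hence both theorems hold for every lookahead.
}\end{remark}

We prepare two lemmas for bounded rewards. The first is a lower bound on the index that holds for every posterior.

\begin{lemma}\label{lem_index}
Let $\pi$ be a distribution on the distributions on $[0,1]$ and let $\lambda\in[0,1]$. If $H(w)\,\E_\pi[(m-\lambda)_+^2]\ge\pi(m<\lambda)$, then $g_w(\pi)\ge\lambda$.
\end{lemma}

\begin{proof}
Let $S_k=\sum_{j\le k}(Y_j-\lambda)$ and $\tau=\inf\{k\ge1:S_k<0\}$. We condition on $G$ and write $m=m(G)$.

Suppose that $m<\lambda$. Optional stopping gives $(m-\lambda)\E_G[\tau\wedge k]=\E_G[S_{\tau\wedge k}]\ge-1$. Since $w[\tau]\le\tau$, letting $k\to\infty$ gives $(m-\lambda)\E_G[w[\tau]]\ge-1$.

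Suppose that $m\ge\lambda$. The running maximum of $S_0=0,S_1,\dots$ grows only at strict records, and by at most one each time. By time reversal \cite[Section XII.2]{feller}, the probability of a strict record at time $j$ is $\Pr_G[S_1,\dots,S_j>0]\le\Pr_G[\tau>j]$. Thus
\[
k(m-\lambda)\le\E_G\Big[\max_{0\le j\le k}S_j\Big]\le\sum_{j=1}^k{\Pr}_G[\tau>j].
\]
Dividing by $k$ and letting $k\to\infty$, we obtain $\Pr_G[\tau=\infty]\ge m-\lambda$. Hence $(m-\lambda)\E_G[w[\tau]]\ge H(w)(m-\lambda)^2$.

Integrating the two bounds over $G\sim\pi$ gives $\E_\pi[(m-\lambda)w[\tau]]\ge0$.
\end{proof}

For the second lemma, let $\M$ be a weakly compact set of distributions on $[0,1]$ and put
\[
J(F,\mu)=\inf\{D(F\|G):G\in\M,\ m(G)\ge\mu\}.
\]
Let $\hat p_n$ be the empirical distribution of $n\ge1$ rounded rewards $\bar X_1,\dots,\bar X_n$, and define the event
\[
E_n(M,\lambda,\kappa)=\{D(\hat p_n\|\bar G)\ge\kappa\text{ for all }G\in\M\text{ with }m(G)\ge\lambda\}.
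\]
We will also use the following bound from the method of types \cite[Section 11.2]{cover}:
\begin{align}
{\Pr}_G[D(\hat p_n\|\bar G)\ge\kappa]\le(n+1)^M\e^{-n\kappa}.\label{types}
\end{align}

\begin{lemma}\label{lem_round}
Let $\kappa<J(F,\mu)$. For all sufficiently large $M$ and all $\lambda\ge\mu-1/M$ we have $\sum_n\Pr_F[E_n(M,\lambda,\kappa)^c]<\infty$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality it suffices to show that, for large $M$, the event holds whenever $\|\hat p_n-\bar F\|_1\le1/M$. If this is false, then along a sequence $M\to\infty$ there are $p_M$ and $G_M\in\M$ with
\[
\|p_M-\bar F\|_1\le1/M,\qquad m(G_M)\ge\mu-1/M,\qquad D(p_M\|\bar G_M)<\kappa.
\]
Along a subsequence $G_M$ converges weakly to some $G\in\M$, and $m(G)\ge\mu$. Rounding moves each point by at most $1/M$, so $p_M\to F$ and $\bar G_M\to G$ weakly. The KL divergence is jointly lower semicontinuous \cite[Lemma 1.4.3]{dupuis}. Hence $D(F\|G)\le\kappa<J(F,\mu)$, a contradiction.
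\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Fix an optimal arm $i^*$ and a suboptimal arm $i$. Let $v_t=\ind{t\le T}$ under (S1) and (S2), and $v_t=\gamma^{t-1}$ under (S3). Let $\bar H=\max\{H_t:v_t>0\}$, which equals $T$ or $1/(1-\gamma)$. For any $\lambda\in(\mu_i,\mu^*)$ we have
\begin{align}
\sum_tv_t\ind{i(t)=i}\le\underbrace{\sum_tv_t\ind{i(t)=i,\ I_i(t)\ge\lambda}}_{\mathrm{(A)}}+\underbrace{\sum_tv_t\ind{I_{i^*}(t)<\lambda}}_{\mathrm{(B)}}.\label{decomp}
\end{align}

For the term (A), define
\[
a_n=\int(m-\lambda)_+\,\rd\Pi_{i,n},\qquad b_n=\int(\lambda-m)_+\,\rd\Pi_{i,n}.
\]
If $N_i(t)=n$ and $I_i(t)\ge\lambda$, then $b_n\le H_ta_n$ by \eqref{expectile} and \eqref{sandwich}. For each $n$ there is at most one round with $i(t)=i$ and $N_i(t)=n$. Thus, for any $\kappa>0$,
\begin{align}
\mathrm{(A)}\le\sum_{n\ge0}\ind{b_n\le\bar Ha_n}\le\frac{\log\bar H}{\kappa}+1+\sum_{n\ge1}\ind{b_n\le\e^{\kappa n}a_n}.\label{termA}
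\end{align}

For the term (B), we call a random variable $W\ge0$ a \emph{waiting time} for $\lambda$ if almost surely $g_w(\Pi_{i^*,n})\ge\lambda$ for all $n\ge0$ and all $w$ with $H(w)\ge W$. For any such $W$,
\begin{align}
\mathrm{(B)}\le\sum_tv_t\ind{H_t<W}.\label{termB}
\end{align}
The right side is at most $W$ under each of the three schedules.

It is therefore enough to prove the following two claims.
\begin{itemize}
\item[(a)] For every $\kappa\in(0,D_i(F_i,\mu^*))$ there is $\lambda\in(\mu_i,\mu^*)$ such that $\sum_n\Pr[b_n\le\e^{\kappa n}a_n]<\infty$.
\item[(b)] For every $\lambda\in(\mu_i,\mu^*)$ there is a waiting time with $\E[W]<\infty$.
\end{itemize}
Indeed, they bound the expectation of \eqref{decomp} by $(\log\bar H)/\kappa$ plus a constant that does not depend on $T$ or $\gamma$. The theorem follows by taking $1/\kappa$ close to $1/D_i(F_i,\mu^*)$, multiplying by $\mu^*-\mu_i$ and summing over $i$. Here $D_i(F_i,\mu^*)>0$, by \eqref{growth} below under (E) and by Pinsker's inequality under (T).

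Claim (a) concerns only arm $i$ and claim (b) only arm $i^*$. In each case we drop the subscript and write $F$, $\Pi$, $\Pi_n$ and $X_1,X_2,\dots$ for the true distribution, prior, posterior and rewards of that arm.

\medskip\noindent\emph{Preliminaries under {\rm(E)}.}
After shifting $\theta$ and $s$ and taking $\nu=F$, we may assume that the true parameter is $0$, that $\psi(0)=0$ and that $\nabla\psi(0)=0$. Then $\psi(\theta)=D(F\|P_\theta)$, and the posterior is proportional to $L_n(\theta)\Pi(\rd\theta)$, where
\[
L_n(\theta)=\e^{\theta\cdot Z_n-n\psi(\theta)},\qquad Z_n=\sum_{k\le n}s(X_k).
\]
Since $\E[L_n(\theta)]=1$, we have $\int(1+|m|)L_n\,\rd\Pi<\infty$ almost surely, so the posterior and the index are well defined. By strict convexity, for each $r>0$ there is $c_r>0$ with
\begin{align}
\psi(\theta)\ge c_r|\theta|\qquad\text{for }|\theta|\ge r.\label{growth}
\end{align}
Moreover, for any $\eta,\delta>0$, every sufficiently small ball $\B_0$ centered at $0$ satisfies
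\begin{align}
L_n(\theta)\ge\e^{-n\delta}\qquad\text{for }\theta\in\B_0,\text{ whenever }|Z_n|\le\eta n.\label{small}
\end{align}

\medskip\noindent\emph{Claim {\rm(a)} under {\rm(E)}.}
Take $\delta>0$ with $\kappa+3\delta<D_i(F,\mu^*)$. The set $\{\psi\le\kappa+3\delta\}$ is closed by Fatou's lemma and bounded by \eqref{growth}, so it is a compact subset of $\Theta$ containing $0$. On this set $m<\mu^*$. Otherwise, as $m$ has no local maximum, a nearby point would have $m>\mu^*$ and $\psi<D_i(F,\mu^*)$, which is impossible. We can therefore choose $\lambda\in(\mu_i,\mu^*)$ and $r>0$ such that $m(\theta)\ge\lambda$ implies $\psi(\theta)>\kappa+3\delta$ and $|\theta|\ge r$.

Choose $\eta>0$ with $(1-\eta/c_r)(\kappa+3\delta)\ge\kappa+2\delta$. If $|Z_n|\le\eta n$ and $m(\theta)\ge\lambda$, then \eqref{growth} gives
\[
L_n(\theta)\le\e^{-n(1-\eta/c_r)\psi(\theta)}\le\e^{-n(\kappa+2\delta)}.
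\]
Together with \eqref{small}, this shows that on $\{|Z_n|\le\eta n\}$
\[
\frac{a_n}{b_n}\le\e^{-n(\kappa+\delta)}\,\frac{\int(m-\lambda)_+\,\rd\Pi}{\int_{\B_0}(\lambda-m)_+\,\rd\Pi}.
\]
The last ratio is a finite constant, so $b_n>\e^{\kappa n}a_n$ on this event for all large $n$. Since $\Pr[|Z_n|>\eta n]$ is summable by the Chernoff bound, (a) follows.

\medskip\noindent\emph{Claim {\rm(b)} under {\rm(E)}.}
Choose $r,\ep>0$ such that the closed ball of radius $r$ lies in $\Theta$ and $m\ge\lambda+\ep$ on it. Put $\eta=c_r/2$. Let $\B$ be an open ball centered at $0$, of radius at most $r$, on which $|\nabla\psi|\le\eta/2$. For the future rewards in \eqref{index}, put $Z'_k=\sum_{j\le k}s(Y_j)$ and
\[
\tau=\inf\{k\ge1:|Z'_k|>\eta k+z\},
\]
where $z>0$ is chosen as follows. There is $C_0$ such that $\E_\theta|Z'_k-k\nabla\psi(\theta)|^4\le C_0k^2$ for all $\theta\in\B$ and all $k$. For sufficiently large $z$, Markov's inequality then gives
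\[
{\Pr}_\theta[\tau<\infty]\le\sum_{k\ge1}\frac{C_0k^2}{(\eta k/2+z)^4}\le\frac12\qquad\text{for all }\theta\in\B.
\]
On the other hand, for $|\theta|\ge r$ and $k\ge z/\eta$, a change of measure and \eqref{growth} give
\[
{\Pr}_\theta[\tau>k]\le\E\big[L_k(\theta)\ind{|Z_k|\le\eta k+z}\big]\le\e^{-|\theta|(\eta k-z)}\le\e^{-r(\eta k-z)}.
\]
Thus $C_1=\sup_{|\theta|\ge r}\E_\theta[\tau]$ is finite. Since $m(\theta)<\lambda$ implies $|\theta|>r$, we have for every $\pi$ and $w$
\[
\E_\pi[(m-\lambda)w[\tau]]\ge\frac{\ep}{2}H(w)\,\pi(\B)-C_1\E_\pi[(\lambda-m)_+].
\]
Consequently $W=(2C_1/\ep)\sum_{n\ge0}Q_n/R_n$ is a waiting time, where
\begin{align}
Q_n=\int(\lambda-m)_+L_n\,\rd\Pi,\qquad R_n=\int_{\B}L_n\,\rd\Pi.\label{ratio}
\end{align}

We now bound $\E[Q_n/R_n]$. First suppose that $|Z_n|\le\eta n$. Then $L_n(\theta)\le\e^{-n\eta r}$ for $|\theta|\ge r$, so $Q_n\le Q_0\e^{-n\eta r}$. By \eqref{small} we also have $R_n\ge\Pi(\B_0)\e^{-n\eta r/2}$ for a fixed ball $\B_0\subset\B$.

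Next suppose that $|Z_n|>\eta n$. Since $\psi(\theta)=O(|\theta|^2)$ near $0$, there is a fixed $\rho>0$ such that $|\theta|\le2\rho$ implies $\theta\in\B$ and $\psi(\theta)\le\eta\rho/4$. On the ball of radius $\rho/2$ centered at $\rho Z_n/|Z_n|$ we have $\theta\cdot Z_n\ge n\eta\rho/2$, and hence $L_n(\theta)\ge\e^{n\eta\rho/4}$. This ball contains a ball of radius $\rho/4$ centered at a point of a fixed finite $(\rho/4)$-net of $\{|\theta|=\rho\}$. Its prior mass is therefore at least a constant $c_0>0$, and $R_n\ge c_0\e^{n\eta\rho/4}$.

Fubini's theorem gives $\E[Q_n]=Q_0<\infty$. Combining the two cases, we obtain
\begin{align}
\E\left[\frac{Q_n}{R_n}\right]\le Q_0\left(\frac{\e^{-n\eta r/2}}{\Pi(\B_0)}+\frac{\e^{-n\eta\rho/4}}{c_0}\right).\label{key}
\end{align}
This is summable, which proves (b).

\medskip\noindent\emph{Preliminaries under {\rm(T)}.}
Given $M$, put $p=\bar F$ and $L_n(q)=\prod_{k\le n}q(\bar X_k)/p(\bar X_k)$. The posterior law of $\bar G$ is proportional to $L_n(q)\bar\Pi(\rd q)$. For any event $E$ determined by $\bar X_1,\dots,\bar X_n$,
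\begin{align}
\E[L_n(q)\ind{E}]\le{\Pr}_q[E].\label{change}
\end{align}
For $q^\circ$ in the simplex and $\delta>0$, let $\B(q^\circ,\delta)$ be the set of points $\e^{-\delta}q^\circ+(1-\e^{-\delta})q'$ with $q'$ in the simplex. It has nonempty interior in the simplex and hence positive prior mass. Every $q\in\B(q^\circ,\delta)$ satisfies
\begin{align}
L_n(q)\ge\e^{-n\delta}L_n(q^\circ),\qquad|m(q)-m(q^\circ)|\le\delta.\label{ball}
\end{align}

\medskip\noindent\emph{Claim {\rm(a)} under {\rm(T)}.}
The model is weakly compact, and $J(F,\mu^*)=D_i(F,\mu^*)$. Indeed, both sides are infinite if $\mu^*=1$. If $\mu^*<1$ and $m(G)\ge\mu^*$, then mixing $G$ with weight $\beta$ of the point mass at $1$ makes the mean exceed $\mu^*$ and increases $D(F\|G)$ by at most $-\log(1-\beta)$.

Take $\delta>0$ with $\kappa+3\delta<J(F,\mu^*)$ and $\mu_i+4\delta\le\mu^*$. Take $M\ge1/\delta$ large enough for Lemma~\ref{lem_round}, and take $\lambda\in(\mu^*-1/M,\mu^*)$. By that lemma and \eqref{types}, the events
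\[
E_n(M,\lambda,\kappa+3\delta)\cap\{D(\hat p_n\|p)\le\delta\}
\]
fail with summable probabilities. On such an event, every $q$ with $m(q)\ge\lambda$ satisfies
\[
L_n(q)=\e^{n(D(\hat p_n\|p)-D(\hat p_n\|q))}\le\e^{-n(\kappa+2\delta)}.
\]
By \eqref{round} and \eqref{ball}, $m(G)>\lambda$ implies $m(\bar G)>\lambda$, while $\bar G\in\B(p,\delta)$ implies $m(G)\le\mu_i+2\delta\le\lambda-\delta$. Hence on the same event
\[
\frac{a_n}{b_n}\le\frac{\e^{-n(\kappa+\delta)}}{\delta\,\bar\Pi(\B(p,\delta))},
\]
which proves (a).

\medskip\noindent\emph{Claim {\rm(b)} under {\rm(T)}.}
Let $\ep=(\mu^*-\lambda)/5\le1/5$ and $M\ge1/\ep$, and note that $m(p)\ge\lambda+5\ep$. Put
\[
Q_n=\int_{m(q)<\lambda+\ep}L_n\,\rd\bar\Pi,\qquad R_n=\int_{m(q)\ge\lambda+2\ep}L_n\,\rd\bar\Pi.
\]
By \eqref{round} we have $\Pi_n(m<\lambda)/\Pi_n(m\ge\lambda+\ep)\le Q_n/R_n$. Thus $W=\ep^{-2}\sum_{n\ge0}Q_n/R_n$ is a waiting time by Lemma~\ref{lem_index}.

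Let $A_n=\{\sum_{k\le n}\bar X_k\ge n(\lambda+2\ep)\}$. By \eqref{change} and Hoeffding's inequality, $\E[Q_n\ind{A_n}]\le\e^{-2n\ep^2}$. By \eqref{ball}, we always have $R_n\ge\bar\Pi(\B(p,\ep^2))\e^{-n\ep^2}$.

On $A_n^c$ we use the probability vector $q^\circ(x)=p(x)(1+\ep(m(p)-x))$, whose mean is at least $m(p)-\ep$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, on $A_n^c$ we have
\[
\log L_n(q^\circ)\ge\ep\sum_{k\le n}(m(p)-\bar X_k)-n\ep^2\ge2n\ep^2.
\]
Then \eqref{ball} gives $R_n\ge\bar\Pi(\B(q^\circ,\ep^2))\e^{n\ep^2}$. As $\E[Q_n]\le1$, we conclude that
\[
\E\left[\frac{Q_n}{R_n}\right]\le\left(\frac1{\bar\Pi(\B(p,\ep^2))}+\frac1{\bar\Pi(\B(q^\circ,\ep^2))}\right)\e^{-n\ep^2}.
\]
This proves (b) and the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
The inequalities \eqref{decomp}--\eqref{termB} remain valid with $v_t=\ind{t\le T}$ and $\bar H=H_T$. For an arm with prior $\Pi$, we write $\Pr_\Pi$ and $\E_\Pi$ for the joint law in which $F\sim\Pi$ and the rewards are i.i.d.\ from $F$.

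\medskip\noindent\emph{The term {\rm(A)}.}
Define $J$ with $\M=\M_i$, which is weakly compact. The function $J(F_i,\cdot)$ is nondecreasing and $D_i(F_i,\cdot)$ is its right limit, so they differ at only countably many points. The means of the other arms are independent of $F_i$ and have no atoms. Hence $J(F_i,\mu^*)=D_i(F_i,\mu^*)$ at almost every instance in which $i$ is suboptimal.

Fix $M$ and positive rationals $\lambda,\kappa,\delta$, and let
\[
A_n=E_n(M,\lambda,\kappa+\delta)\cap\Big\{\sum_{k\le n}X_k\le n(\lambda-2\delta)\Big\}.
\]
This event is determined by the first $n$ rewards of arm $i$. The definition of the posterior, \eqref{types} and Hoeffding's inequality give
\begin{align*}
\E_\Pi[a_n\ind{A_n}]&\le{\Pr}_\Pi[m(F)>\lambda,\ A_n]\le(n+1)^M\e^{-n(\kappa+\delta)},\\
\E_\Pi[\Pi_n(m>\lambda-\delta)\ind{A_n}]&={\Pr}_\Pi[m(F)>\lambda-\delta,\ A_n]\le\e^{-2n\delta^2}.
\end{align*}
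If $\Pi_n(m>\lambda-\delta)<1/2$, then $b_n\ge\delta/2$. Thus, by Markov's inequality,
\[
{\Pr}_\Pi[b_n\le\e^{\kappa n}a_n,\ A_n]\le2\e^{-2n\delta^2}+\frac2\delta(n+1)^M\e^{-n\delta}.
\]
The right side is summable. By Fubini's theorem, $\sum_n\Pr_F[b_n\le\e^{\kappa n}a_n,\ A_n]<\infty$ for $\Pi_i$-almost every $F$, simultaneously for the countably many choices of $(M,\lambda,\kappa,\delta)$.

Now fix an instance outside the above null sets and a positive rational $\kappa<D_i(F_i,\mu^*)$. Choose a rational $\delta>0$ with $\kappa+\delta<J(F_i,\mu^*)$ and $\mu_i+4\delta\le\mu^*$, then a large $M\ge1/\delta$, and then a rational $\lambda\in(\mu^*-1/M,\mu^*)$. Lemma~\ref{lem_round} and Hoeffding's inequality give $\sum_n\Pr_{F_i}[A_n^c]<\infty$. Hence \eqref{termA} yields, for this $\lambda$,
\begin{align}
\E[\mathrm{(A)}]\le\frac{\log H_T}{\kappa}+O(1)=\frac{\log T}{\kappa}+o(\log T).\label{aeA}
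\end{align}

\medskip\noindent\emph{The term {\rm(B)}.}
Fix an arm and rationals $\lambda,\ep\in(0,1)$, and let $\mathcal{G}=\{G:m(G)\ge\lambda+\ep\}$. By Lemma~\ref{lem_index}, the possibly infinite variable $W=\sup_n1/(\ep^2\Pi_n(\mathcal{G}))$ is a waiting time for this arm. For $H\ge1$, let $n_H$ be the first $n$ with $\Pi_n(\mathcal{G})<1/(\ep^2H)$. Then
\[
{\Pr}_\Pi[F\in\mathcal{G},\ W>H]=\sum_{n\ge0}\E_\Pi\big[\Pi_n(\mathcal{G})\ind{n_H=n}\big]\le\frac1{\ep^2H}.
\]
Therefore $f_t(F)=\ind{F\in\mathcal{G}}\Pr_F[W>H_t]$ satisfies
\begin{align}
\int f_t\,\rd\Pi\le\frac1{\ep^2H_t}.\label{aeB}
\end{align}
There are countably many sequences $(f_t)$, one for each arm and each pair $(\lambda,\ep)$. At a given instance, take the sequence for arm $i^*$, the value $\lambda$ in \eqref{aeA} and a rational $\ep<\mu^*-\lambda$. Then \eqref{termB} gives $\E[\mathrm{(B)}]\le\sum_{t\le T}f_t(F_{i^*})$.

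Under the condition in (i), \eqref{aeB} shows that $\sum_tf_t(F)/\log(t+1)<\infty$ for almost every $F$. Kronecker's lemma gives $\sum_{t\le T}f_t(F)=o(\log T)$. Combining this with \eqref{aeA} and letting $\kappa\uparrow D_i(F_i,\mu^*)$ proves (i).

Under the condition in (ii), \eqref{aeB} shows that $\sum_{t\le T}f_t/\log T\to0$ in $L^1$. By a diagonal argument, every sequence $T\to\infty$ has a subsequence along which this convergence holds almost everywhere for all the sequences $(f_t)$. Along that subsequence the excess tends to zero almost everywhere. This proves convergence in probability.

\medskip\noindent\emph{Necessity in {\rm(ii)}.}
Let $K=2$. Under $\Pi_2$ the reward of arm 2 is a constant drawn uniformly from $[1/8,3/16]$. Under $\Pi_1$, draw $x$ uniformly from $[0,1/16]$ and toss an independent fair coin. On heads the reward of arm 1 is always $x$, and on tails it is uniform on $\{x,x+1/2\}$. Both priors are diffuse.

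Consider the instances with tails, which have prior probability $1/2$. There $\mu_1-\mu_2\ge1/16$. Also $c^*=0$, since distinct point masses have infinite divergence. The index of arm 2 is always at least $1/8$.

Let $\ell$ be the length of the initial run of rewards of arm 1 equal to $x$. Then $\Pr[\ell\ge n]=2^{-n}$ and $\E[\ell]=1$. If $\ell\ge1$, the posterior odds of tails after these $\ell$ rewards are $2^{-\ell}$. The function \eqref{expectile} at $\lambda=1/8$ is then a positive multiple of
\[
H2^{-\ell}\left(x+\frac18\right)-\left(\frac18-x\right)\le\frac{3H2^{-\ell}-1}{16}.
\]
Hence $u_H(\Pi_{1,\ell})<1/8$ whenever $3H<2^\ell$. The rounds with $3H_t<2^\ell$ form an initial segment, so arm 1 is pulled at most $\ell$ times in them. Since $\Pr[2^\ell>3H_t]\ge1/(6H_t)$, we obtain
\[
\E[\regret(T)]\ge\frac1{16}\left(\frac16\sum_{t=1}^T\frac1{H_t}-1\right)
\]
at almost every instance with tails. The excess can therefore tend to zero in probability only if $\sum_{t\le T}1/H_t=o(\log T)$.
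\end{proof}

\begin{remark}{\rm
A non-compact parameter space causes no difficulty in \eqref{key} because the numerator in \eqref{ratio} has the finite expectation $Q_0$. Theorem~\ref{thm1} can fail for an improper prior. The following argument adapts those of \cite{ts_gauss,chk}.

Consider normal rewards with the prior $\rd\mu\,\rd\sigma/\sigma$ and schedule (S1), after $n_0\ge3$ initial pulls of each arm. Let $F_1=N(1,1)$ and $F_2=N(0,\sigma^2)$ with $\sigma\le1/2$. By the maximal inequality for reverse martingales, with probability at least $3/4$ all sample means of arm 2, and hence all its indices, are at least $-1$.

Let $\hat\mu$ and $\hat\sigma^2$ be the sample mean and unbiased sample variance of the first $n_0$ rewards of arm 1. The posterior of its mean is a $t$-distribution with $n_0-1$ degrees of freedom, location $\hat\mu$ and scale $\hat\sigma/\sqrt{n_0}$. For $\lambda=-1$ and $\hat\mu\le-2$, the posterior expectation of $(\lambda-m)_+$ is at least $1$. That of $(m-\lambda)_+$ is at most $C\hat\sigma^{n_0-1}$, where $C$ depends only on $n_0$. If in addition $tC\hat\sigma^{n_0-1}<1$, then the index of arm 1 stays below $-1$ through round $t$.

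The variables $\hat\mu$ and $(n_0-1)\hat\sigma^2\sim\chi^2_{n_0-1}$ are independent of each other and of arm 2. It follows that $\Pr[i(t)=2]\ge c/t$ for $t>2n_0$, with $c>0$ independent of $\sigma$. On the other hand, $c^*=2/\log(1+\sigma^{-2})$ tends to zero with $\sigma$. Thus, for small $\sigma$, the Gittins index policy with this improper prior is not asymptotically optimal, although it is optimal with every proper prior satisfying (E).
}\end{remark}

\begin{thebibliography}{99}
\bibitem{agrawal} S.~Agrawal and N.~Goyal. Further optimal regret bounds for Thompson sampling. In \emph{AISTATS}, 2013.
\bibitem{burnetas} A.~N. Burnetas and M.~N. Katehakis. Optimal adaptive policies for sequential allocation problems. \emph{Advances in Applied Mathematics}, 17, 1996.
\bibitem{changlai} F.~Chang and T.~L. Lai. Optimal stopping and dynamic allocation. \emph{Advances in Applied Probability}, 19, 1987.
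\bibitem{cover} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}, 2nd edition. Wiley, 2006.
\bibitem{chk} W.~Cowan, J.~Honda, and M.~N. Katehakis. Normal bandits of unknown means and variances. \emph{Journal of Machine Learning Research}, 18, 2018.
\bibitem{doob} J.~L. Doob. Application of the theory of martingales. In \emph{Le Calcul des Probabilit\'es et ses Applications}. CNRS, 1949.
\bibitem{dupuis} P.~Dupuis and R.~S. Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.
\bibitem{ogi} V.~F. Farias and E.~Gutin. Optimistic Gittins indices. \emph{Operations Research}, 70, 2022.
\bibitem{feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Volume II, 2nd edition. Wiley, 1971.
\bibitem{fudenberg} D.~Fudenberg and K.~He. Patient learning in endogenous environments. arXiv:2611.37896, 2026.
\bibitem{ghosal} S.~Ghosal and A.~van der Vaart. \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press, 2017.
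\bibitem{gittins} J.~C. Gittins. Bandit processes and dynamic allocation indices. \emph{Journal of the Royal Statistical Society B}, 41, 1979.
\bibitem{ogi_nips} E.~Gutin and V.~F. Farias. Optimistic Gittins indices. In \emph{NIPS}, 2016.
\bibitem{honda_note} J.~Honda. A note on KL-UCB+ policy for the stochastic bandit. arXiv preprint, 2019.
\bibitem{honda_colt} J.~Honda and A.~Takemura. An asymptotically optimal bandit algorithm for bounded support models. In \emph{COLT}, 2010.
\bibitem{ts_gauss} J.~Honda and A.~Takemura. Optimality of Thompson sampling for Gaussian bandits depends on priors. In \emph{AISTATS}, 2014.
\bibitem{honda_imed} J.~Honda and A.~Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. \emph{Journal of Machine Learning Research}, 16, 2015.
\bibitem{kaufmann} E.~Kaufmann. On Bayesian index policies for sequential resource allocation. \emph{Annals of Statistics}, 46, 2018.
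\bibitem{lai} T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6, 1985.
\bibitem{lattimore} T.~Lattimore. Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. In \emph{COLT}, 2016.
\bibitem{book} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{riou} C.~Riou and J.~Honda. Bandit algorithms based on Thompson sampling for bounded reward distributions. In \emph{ALT}, 2020.
\bibitem{russo} D.~Russo. A note on the equivalence of upper confidence bounds and Gittins indices for patient agents. \emph{Operations Research}, 69, 2021.
\bibitem{schwartz} L.~Schwartz. On Bayes procedures. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 4, 1965.
\bibitem{evalues} Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875, 2026.
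\bibitem{offpath} Off-path experimentation and equilibrium selection. arXiv:2612.39646, 2026.
\end{thebibliography}

\end{document}
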